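\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the approximation of real powers of infinite non-negative matrices without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We approximate the elements of a real power $\alpha$ of an infinite, non-negative, Hermitian matrix $W$ by finite sections with arbitrary non-negative boundary conditions. The matrix may be unbounded and may have no spectral gap, but its off-diagonal elements must obey a growth condition. For matrices of finite range we bound the error in terms of the spectral measure near zero, for every $\alpha$ for which the corresponding diagonal elements of $W^\alpha$ are finite. If $\alpha<0$, the eigenvalues of the section must be at least of order $R^{-2}$, where $R$ is the distance to the boundary, or else the smaller ones must be discarded. For long-range matrices with tails of order $q>2$ we prove convergence for $-q<\alpha\le2$, with the same finiteness condition and lower bound when $\alpha<0$. Examples show that the rate, the threshold $R^{-2}$, the growth condition and the range of exponents cannot be improved in general.
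\end{abstract}

\section{Introduction}

The ground state of a lattice field with the Hamiltonian
\[
\frac12\sum_n\hat\pi_n^2+\frac12\sum_{m,n}W_{mn}\hat\phi_m\hat\phi_n
\]
is Gaussian, with covariances $\frac12W^{-1/2}$ and $\frac12W^{1/2}$. On an inhomogeneous background, one calculates them on a finite lattice with some boundary conditions and lets the lattice grow. Werpachowski~\cite{W} proved that this procedure converges to the elements of $W^\alpha$ under the following assumptions. The matrix $W$ is bounded and has boundedly many non-zero elements in each row. The spectra of the finite matrices stay in a fixed bounded interval beginning at $\inf\sigma(W)$. Finally, $\inf\sigma(W)>0$ if $\alpha<0$. These assumptions exclude massless fields, growing potentials and long-range couplings.

More is known now. When there is a gap, there are exponential decay bounds for functions of band matrices~\cite{BS}, and rates for finite sections of the inverse of a matrix with off-diagonal decay~\cite{GRS}. Without a gap, the elements of $W^\alpha$ at distance $R$, for bounded sparse $W$ and $0<\alpha<1$, were shown to be $O(R^{-\alpha})$ in~\cite{BBDS} and $O(R^{-2\alpha})$ in~\cite{Sch}. The order $R^{-2\alpha}$ also holds for the error of uniformly bounded sections, by Bernstein's estimate for the polynomial approximation of $\abs{x}^{2\alpha}$. The closest work on unbounded and gapless matrices is that of Sarmavuori and S\"arkk\"a~\cite{SS}. They treat plain truncations, with no boundary term. For general matrices their results give convergence, without a rate, in the range $-1\le\alpha\le2$, the negative part of which comes from operator convexity. For one-sided tridiagonal matrices the problem is one of Gauss-type quadrature with an endpoint singularity, and sharp rates are known for generalized Jacobi weights~\cite{LR,Ra}.

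In this paper we allow arbitrary non-negative boundary conditions and assume neither boundedness nor a gap. Theorem~\ref{thm:main} treats matrices of finite range which obey a growth condition. It gives an error bound for all real exponents, provided that for $\alpha<0$ the diagonal elements in question are finite and the eigenvalues below the scale $R^{-2}$ are absent or discarded. If the spectral measure of $[0,t]$ is $O(t^{D/2})$ and $\alpha>-D/2$, the error is $O(R^{-2\alpha-D})$. Theorem~\ref{thm:long} is a convergence theorem for matrices which are not sparse. Theorem~\ref{thm:sharp} shows that these results are sharp. It also shows that some condition on the small eigenvalues is needed even for plain truncations of a bounded band matrix, which can diverge for every $\alpha<-1$. Thus the exponent $-1$ in~\cite{SS} is optimal.

Two of our tools are classical: Agmon's weighted estimate~\cite{Ag}, in the form used for graphs with intrinsic metrics~\cite{HKMW,MT}, and the polynomial remainder identity from the moment problem~\cite{Ak}. We combine them in Lemma~\ref{lem:comp}, which shows that no boundary condition can place much more spectral weight below $R^{-2}$ than $W$ itself has near that scale.

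\section{Main result}

Let $X$ be a countable set and let $e_m$, $m\in X$, be the canonical basis of $\ell^2=\ell^2(X)$. Scalar products are antilinear in the first argument. Fix a function $\varphi\colon X\to[0,\infty)$ for which all the balls $B_R=\{m:\varphi(m)\le R\}$ are finite, and put $\rho_{mn}=\abs{\varphi(m)-\varphi(n)}$. We consider Hermitian matrices $W$ with the following properties, for some $L\ge1$:
\begin{itemize}
\item[(W1)] $\sum_{m,n}\bar u_mW_{mn}u_n\ge0$ for every finitely supported $u$;
\item[(W2)] $\sum_n\abs{W_{mn}}\rho_{mn}^2\le L$ for every $m$;
\item[(W3)] $W_{mn}=0$ whenever $\rho_{mn}>1$.
\end{itemize}
For long-range matrices we replace (W3) by
\begin{itemize}
\item[(W3$_q$)] $\sum_{n:\,\rho_{mn}>l}\abs{W_{mn}}\le Ll^{-q}$ for every $m$ and every $l\ge1$.
\end{itemize}
No upper bound is imposed on the diagonal. In both cases $W$ is essentially self-adjoint on the finitely supported vectors (see Lemma~\ref{lem:agmon}), and we denote its closure by $W$ as well.

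Let $\mu_m$ be the spectral measure of $W$ for the vector $e_m$. If $\int x^\alpha\dd(\mu_m+\mu_n)<\infty$, where $0^\alpha=\infty$ for $\alpha<0$, we put
\[
W^\alpha_{mn}=\langle W^{\alpha/2}e_m,W^{\alpha/2}e_n\rangle\ .
\]
An \emph{$R$-section} of $W$ is a Hermitian matrix $A\ge0$, indexed by a finite set $\Lambda\supset B_R$, such that $A_{mn}=W_{mn}$ whenever at least one of the indices $m,n\in\Lambda$ lies in $B_R$. The other elements of $A$ are the boundary conditions, and they may be arbitrarily large.

\begin{theorem}
\label{thm:main}
Assume (W1), (W2) and (W3). Fix $m,n\in X$, $\alpha\in\mathbb R$ and an integer $k>\abs\alpha$, and put $\bar\mu=\mu_m+\mu_n$. There are constants $C$ and $R_0$ such that the following holds for every $R\ge R_0$ and every $R$-section $A$.
\begin{enumerate}
\item If $\alpha\ge0$, then
\begin{equation}
\label{eq:pos}
\abs{(A^\alpha)_{mn}-W^\alpha_{mn}}\le CR^{-2\alpha}\int\frac{\dd\bar\mu(x)}{(1+R^2x)^k}\ .
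\end{equation}
\item Let $\alpha<0$ and $\int x^\alpha\dd\bar\mu<\infty$. Put $\Phi_R(x)=x^\alpha$ for $x\ge R^{-2}$ and $\Phi_R(x)=0$ otherwise. Then
\begin{equation}
\label{eq:cut}
\abs{\Phi_R(A)_{mn}-W^\alpha_{mn}}\le CE(R)\ ,\qquad E(R):=\int\frac{x^\alpha\dd\bar\mu(x)}{(1+R^2x)^k}\ .
\end{equation}
If moreover $A\ge\eta R^{-2}$ with $0<\eta\le1$, then
\begin{equation}
\label{eq:neg}
\abs{(A^\alpha)_{mn}-W^\alpha_{mn}}\le C\eta^\alpha E(R)\ .
\end{equation}
\end{enumerate}
\end{theorem}

The constants do not depend on $A$ or $\eta$, and $E(R)\to0$ by dominated convergence. If $\bar\mu([0,t])=O(t^{D/2})$ and $\alpha>-D/2$, take $k>\abs\alpha+D/2$ and split the integrals dyadically. For fixed $\eta$, all three bounds then become
\begin{equation}
\label{eq:rate}
O(R^{-2\alpha-D})\ .
\end{equation}

Theorem~\ref{thm:main} contains the theorem of~\cite{W}. Indeed, let $W$ be bounded on $\ell^2(\mathbb Z)$, with at most $K$ non-zero elements in each row. Let $X_0=\{0\}$, and obtain $X_{j+1}$ from $X_j$ by adding $\pm(j+1)$ and all indices coupled to $X_j$ by $W$. Then $\varphi(m)=\min\{j:m\in X_j\}$ satisfies (W3), and (W2) holds with $L=1+K\norm W$. The matrix $W_{PQ}$ of~\cite{W} is an $R$-section as soon as $B_R\subset(-P,Q)$. For $\alpha<0$ it is assumed there that $W_{PQ}\ge\inf\sigma(W)>0$, so~\eqref{eq:neg} applies.

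Growing off-diagonal elements are allowed too. Let $W$ be a matrix on $\{0,1,\dots\}$ of bandwidth $w$, with $\abs{W_{mn}}\le a_{\min(m,n)}$ for $m\ne n$, where $1\le a_0\le a_1\le\cdots$. If
\begin{equation}
\label{eq:growth}
\sum_ja_j^{-1/2}=\infty\ ,
\end{equation}
then (W2) and (W3) hold with $\varphi(m)=w^{-1}\sum_{j<m}a_j^{-1/2}$ and $L=2w$.

\begin{theorem}
\label{thm:long}
Assume (W1), (W2) and (W3$_q$) with $q>2$. Let $A_R$ be $R$-sections, where $R\to\infty$ along a sequence. Then $(A_R^\alpha)_{mn}\to W^\alpha_{mn}$ in each of the following cases:
\begin{enumerate}
\item $0\le\alpha\le2$;
\item $\alpha>2$, $W$ is bounded and $\sup_R\norm{A_R}<\infty$;
\item $-q<\alpha<0$, $\int x^\alpha\dd(\mu_m+\mu_n)<\infty$ and $A_R\ge\eta R^{-2}$ for a fixed $\eta>0$.
\end{enumerate}
\end{theorem}

The first two cases follow from standard arguments, as in~\cite{SS}; the new case is the third. With $\varphi(m)=\abs m$, the theorem covers every non-negative matrix on $\mathbb Z^d$ such that $\abs{W_{mn}}\le C\abs{m-n}^{-d-q}$ for $m\neq n$.

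\section{Physical example}

Consider a scalar field on $\mathbb Z^d$ whose matrix $M$ has the quadratic form
\[
\langle u,Mu\rangle=\sum_na_n\abs{u_n}^2+\sum_{m\sim n}b_{mn}\abs{u_m-u_n}^2\ ,\qquad 0<b_-\le b_{mn}\le b_+\ ,
\]
where the second sum runs over the bonds of the lattice. The numbers $a_n\ge0$ are arbitrary: they may all vanish, or be unbounded. Conditions (W1)--(W3) hold with $\varphi(n)=\max_i\abs{n_i}$.

The form dominates a multiple of the form of the lattice Laplacian, so it obeys the Nash inequality in dimension $d$. For a symmetric sub-Markovian semigroup this inequality implies $(e^{-tM})_{nn}\le Ct^{-d/2}$~\cite[Theorem~2.1]{CKS}. Hence
\[
\mu_n([0,t])\le e\,(e^{-M/t})_{nn}\le C't^{d/2}\ ,
\]
and~\eqref{eq:rate} holds with $D=d$. For any non-negative boundary conditions outside $B_R$ we obtain
\[
(A^{1/2})_{mn}=M^{1/2}_{mn}+O(R^{-d-1})\ .
\]
For $d\ge2$ and $\alpha=-1/2$ we also obtain
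\[
\Phi_R(A)_{mn}=M^{-1/2}_{mn}+O(R^{1-d})\ .
\]
For example, a massless field with periodic boundary conditions has a zero mode. Discarding the modes below $R^{-2}$ gives the correct covariance in the limit, however inhomogeneous the couplings $b_{mn}\in[b_-,b_+]$ are.

\section{Proof of Theorem~\ref{thm:main}}

The letters $C$ and $c$ denote positive constants which may change from line to line. We begin with the weighted estimate. Put $\beta=(160L)^{-1/2}$.

\begin{lemma}
\label{lem:agmon}
Assume (W1)--(W3). Let $\re z\ge1/20$, and let $w\in\ell^2$ satisfy $\sum_nW_{mn}w_n+zw_m=0$ for all $m\in B_R$. Then
\[
\norm{1_{B_{R/2}}w}\le2e^{-\beta R/2}\norm w\ .
\]
\end{lemma}

\noindent\emph{Proof.} Let $\psi_m=\exp\bigl(\beta\max(R-\varphi(m),0)\bigr)-1$, which vanishes outside $B_R$. Symmetrizing in $m$ and $n$ gives
\[
\re\sum_{m,n}\psi_m^2\bar w_mW_{mn}w_n=\langle\psi w,W\psi w\rangle+\frac12\sum_{m,n}(\psi_m-\psi_n)^2\bar w_mW_{mn}w_n\ ,
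\]
where all sums are finite. The left side equals $-\re z\norm{\psi w}^2$. If $W_{mn}\ne0$, then $\beta\rho_{mn}\le1$, and so $\abs{\psi_m-\psi_n}\le2\beta(1+\psi_m)\rho_{mn}$. By (W1) and (W2),
\[
\frac1{20}\norm{\psi w}^2\le\frac12\sum_m\abs{w_m}^2\sum_n\abs{W_{mn}}(\psi_m-\psi_n)^2\le2L\beta^2\norm{(1+\psi)w}^2\ .
\]
Thus $\norm{\psi w}\le\frac12\norm{(1+\psi)w}$, which implies $\norm{(1+\psi)w}\le2\norm w$. It remains to note that $1+\psi\ge e^{\beta R/2}$ on $B_{R/2}$. \hfill$\square$

\medskip
Letting $R\to\infty$, we see that $Ww+w=0$ has no non-zero solution in $\ell^2$. Hence $W$ is essentially self-adjoint. Under (W3$_q$), the part of $W$ with $\rho_{mn}>1$ has norm at most $L$ by the Schur test. The remaining part plus $L$ satisfies (W1)--(W3), so the same conclusion holds.

\begin{lemma}
\label{lem:comp}
Assume (W1)--(W3). Let $A\ge0$ be a self-adjoint operator on $\ell^2$ with $Ae_m=We_m$ for all $m\in B_R$. Let $v$ be supported in $B_{R/2}$, and let $\mu$ and $\nu$ be the spectral measures of $W$ and $A$ for $v$. For an integer $k\ge1$ put
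\[
\sigma=\nu-\mu\ ,\qquad F(z)=\int\frac{\dd\sigma(x)}{x+z}\ ,\qquad\omega_k=\int\frac{\dd\mu(x)}{(1+R^2x)^k}\ .
\]
Then, for all $t>0$ and $s>0$,
\begin{align}
\abs{F(z)}&\le4e^{-\beta R/2}\norm v^2/\abs z&&\text{if }\re z\ge1/20\ ,\label{eq:a}\\
\abs{F(z)}&\le\frac Ct\left(\frac{\omega_k}{(1+R^2t)^k}+e^{-cR}\norm v^2\right)&&\text{if }\abs{z-t}\le t/2\ ,\label{eq:b}\\
\abs{\int\frac{\dd\sigma(x)}{(x+t)^s}}&\le Ct^{-s}\left(\omega_k+e^{-cR}\norm v^2\right)\ .\label{eq:c}
\end{align}
The constants depend only on $L$ and $k$, and in~\eqref{eq:c} also on $s$.
\end{lemma}

\noindent\emph{Proof.} We may assume that $\norm v=1$. Let $w=(A+z)^{-1}v-(W+z)^{-1}v$. Then $\langle(W+\bar z)e_m,w\rangle=0$ for $m\in B_R$, and $\norm w\le2/\abs z$. Since $F(z)=\langle v,w\rangle$, Lemma~\ref{lem:agmon} gives~\eqref{eq:a}.

Inequality~\eqref{eq:b} follows from~\eqref{eq:a} when $t\ge1/10$. For bounded $R$ it follows from the trivial estimate $\abs{F(z)}\le4/t$. We therefore assume that $t<1/10$ and that $R$ is large.

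\emph{Approximate equality of moments.} We use the variable $y=x/(1+x)\in[0,1)$. We have $\int\dd\sigma=0$. Cauchy's estimates for $F$ on the circle $\abs{z-1}=1/2$, together with~\eqref{eq:a}, give
\[
\abs{\int(1-y)^j\dd\sigma}\le4\cdot2^je^{-\beta R/2}\ ,\qquad j\ge1\ .
\]
Let $P(y)=\sum_jP_j(1-y)^j$ be a polynomial of degree $N\le\beta R/12$, and let $\norm P$ be its maximum modulus on $[0,1]$. Bernstein's lemma on the growth of polynomials gives $\abs{P(y)}\le(2\abs{2y-1}+1)^N\norm P$ for all complex $y$. On the circle $\abs{1-y}=4$ this is at most $19^N\norm P$, so $\abs{P_j}\le19^N4^{-j}\norm P$. As $19^N\le e^{\beta R/4}$, we obtain
\begin{equation}
\label{eq:mom}
\abs{\int P(y)\dd\sigma}\le4e^{-\beta R/4}\norm P\ .
\end{equation}

\emph{A polynomial concentrated near zero.} Let $M$ be the largest odd integer with $k(M+1)\le\beta R/12$. Thus $M\ge3$ and $M\ge cR$. Put
\[
Q(y)=\prod_{j=1}^{(M-1)/2}\left(1-\frac y{\sin^2(j\pi/M)}\right)\ ,\qquad p(y)=\bigl((1-y)Q(y)\bigr)^k\ .
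\]
Then $p^2$ has degree $k(M+1)$, and $Q(\sin^2\theta)=\sin(M\theta)/(M\sin\theta)$. Hence $Q(y)^2\le\min(1,1/(M^2y))$ on $[0,1]$, and
\[
p(y)^2\le\min\bigl(1,(M^2x)^{-k}\bigr)\le C(1+R^2x)^{-k}\ .
\]
Applying~\eqref{eq:mom} to $p^2$ gives
\begin{equation}
\label{eq:p2}
\int p(y)^2\dd(\mu+\nu)\le C\omega_k+4e^{-\beta R/4}\ .
\end{equation}

Now let $\abs{z-t}\le t/2$ and $\xi=z/(1-z)$. Since $t<1/10$, we have $\abs z^2\le t/4$ and $\abs{1-z}\le1$, so
\[
\re\xi=\frac{\re z-\abs z^2}{\abs{1-z}^2}\ge\frac t4\ .
\]
Every linear factor of $p$ therefore has modulus at least $1$ at $y=-\xi$. Keeping only the factors with $j=1$, we get
\begin{equation}
\label{eq:plow}
\abs{p(-\xi)}^2\ge\left(1+\frac{M^2t}{4\pi^2}\right)^{2k}\ge\max\bigl(1,c(1+R^2t)^k\bigr)\ .
\end{equation}

\emph{The remainder identity.} We have $x+z=(1-z)(y+\xi)/(1-y)$. Consequently
\[
P(y):=\frac1{x+z}\left(1-\frac{p(y)^2}{p(-\xi)^2}\right)
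\]
is a polynomial in $y$ of degree at most $k(M+1)$, and $\norm P\le2/\abs z\le4/t$. Moreover,
\[
F(z)=\int P(y)\dd\sigma+\frac1{p(-\xi)^2}\int\frac{p(y)^2}{x+z}\dd\sigma\ .
\]
We estimate the first term by~\eqref{eq:mom} and the second by~\eqref{eq:p2} and~\eqref{eq:plow}. This proves~\eqref{eq:b}.

For integer $s$, inequality~\eqref{eq:c} follows from~\eqref{eq:b} by Cauchy's estimate for $F^{(s-1)}(t)$. For other $s$, choose an integer $j>s$ and use the beta integral
\[
(x+t)^{-s}=c_{s,j}\int_0^\infty\tau^{j-s-1}(x+t+\tau)^{-j}\dd\tau\ .
\]
Integrate it against $\sigma$, apply~\eqref{eq:c} with the exponent $j$, and evaluate the resulting integral by the same formula at $x=0$. \hfill$\square$

\medskip
We turn to the theorem. By polarization, it suffices to estimate the quadratic forms at the non-zero vectors $v=e_m+i^je_n$, $j=0,\dots,3$. The spectral measure $\mu$ of such a vector is at most $2\bar\mu$.

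Extend the section $A$ by zero to $\ell^2$. This does not change its spectral measure $\nu$ for $v$. By (W3), $Ae_{m'}=We_{m'}$ for $m'\in B_{R-1}$. For large $R$, Lemma~\ref{lem:comp} thus applies with the radius $R/2$. This change of radius affects only the constants, so we keep the notation $\omega_k$. From now on the constants may depend on $W$ and $v$. Since
\[
\omega_k\ge R^{-2k}\int(1+x)^{-k}\dd\mu\qquad(R\ge1)\ ,
\]
we have, for every fixed $N$,
\begin{equation}
\label{eq:absorb}
e^{-cR}\le CR^{-N}\omega_k\ .
\end{equation}

\emph{Non-negative exponents.} For large $R$ we have $A^jv=W^jv$ for $j\le k$. Hence $\int x^j\dd\sigma=0$ for $j\le2k$, which settles the case of integer $\alpha$.

Let $\alpha=j+\theta$ with $j$ an integer and $0<\theta<1$. We use
\[
x^\alpha=\frac{\sin\pi\theta}\pi\int_0^\infty t^{\theta-1}\frac{x^{j+1}}{x+t}\dd t\ .
\]
The fraction $x^{j+1}/(x+t)$ differs from $(-t)^{j+1}/(x+t)$ by a polynomial in $x$ of degree $j$. Integrating against $\nu$ and $\mu$ and subtracting, we find
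\begin{equation}
\label{eq:rep}
\int x^\alpha\dd\sigma=-\frac{\sin\pi\alpha}\pi\int_0^\infty t^\alpha F(t)\dd t\ .
\end{equation}

For $t\le1$, \eqref{eq:b} and~\eqref{eq:absorb} give $\abs{F(t)}\le C\omega_kt^{-1}(1+R^2t)^{-k}$. As $0<\alpha<k$, this range contributes at most $CR^{-2\alpha}\omega_k$.

For $t\ge1$, the vanishing of the moments gives
\[
F(t)=t^{-2k}\int\frac{x^{2k}}{x+t}\dd\sigma\ .
\]
Here $x^{2k}\sigma$ is the difference of the spectral measures of $A$ and $W$ for the fixed, finitely supported vector $W^kv$. Applying~\eqref{eq:a} to this vector gives $\abs{F(t)}\le Ce^{-cR}t^{-2k-1}$. This range contributes at most $Ce^{-cR}$, and~\eqref{eq:pos} follows from~\eqref{eq:absorb}.

\emph{Negative exponents.} Put $s=-\alpha$ and $h=R^{-2}$. Since $s<k$, we have $h^{-s}(1+x/h)^{-k}\le x^{-s}$, and therefore $h^{-s}\omega_{2k}\le2E(R)$. Use~\eqref{eq:c} and~\eqref{eq:absorb} with $2k$ in place of $k$, first with the exponent $s$ and then with the exponent $2k$. This gives
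\begin{align}
\abs{\int(x+jh)^{-s}\dd\sigma}&\le CE(R)\ ,\qquad j=1,\dots,2k\ ,\label{eq:shift}\\
h^{-s}\int(1+x/h)^{-2k}\dd\nu&\le CE(R)\ .\label{eq:low}
\end{align}

We remove the shift by Richardson extrapolation. Let
\[
\Psi(x)=\sum_{j=1}^{2k}(-1)^{j-1}\binom{2k}j(x+jh)^{-s}\ .
\]
By~\eqref{eq:shift}, $\abs{\int\Psi\dd\sigma}\le CE(R)$. The function $x^{-s}-\Psi(x)$ is the difference of order $2k$ and step $h$ of $x^{-s}$. It is bounded both by $Cx^{-s}$ and by $Ch^{2k}x^{-s-2k}$, so
\begin{equation}
\label{eq:rich}
\abs{x^{-s}-\Psi(x)}\le Cx^{-s}(1+x/h)^{-2k}\ .
\end{equation}
Integrating against $\mu$ and combining the two estimates, we get
\[
\abs{\int\Psi\dd\nu-\int x^{-s}\dd\mu}\le CE(R)\ .
\]

By~\eqref{eq:rich} and the bound $\abs\Psi\le Ch^{-s}$,
\[
\abs{\Phi_R(x)-\Psi(x)}\le Ch^{-s}(1+x/h)^{-2k}\qquad\text{for all }x\ge0\ .
\]
Together with~\eqref{eq:low}, this proves~\eqref{eq:cut}. If $A\ge\eta h$, then on the support of $\nu$ the right side of~\eqref{eq:rich} is at most $C\eta^{-s}h^{-s}(1+x/h)^{-2k}$. Now~\eqref{eq:low} proves~\eqref{eq:neg}. \hfill$\square$

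\section{Proof of Theorem~\ref{thm:long}}

As before, we fix $v=e_m+i^je_n$ and extend $A=A_R$ by zero. Let $P_\Lambda$ be the projection onto $\ell^2(\Lambda)$. For finitely supported $u$ and large $R$ we have $Au=P_\Lambda Wu$, which tends to $Wu$. Convergence on a core implies strong resolvent convergence~\cite[Theorem~VIII.25]{RS}, so $\nu\to\mu$ weakly. This proves case~2. Also $\int x^2\dd\nu=\norm{P_\Lambda Wv}^2\to\int x^2\dd\mu$. Hence $x^2$ is uniformly integrable with respect to the measures $\nu$, which proves case~1.

In case~3, put $s=-\alpha$ and $a=s/2$. For $T\ge0$ and $b\in\{1,2\}$ let
\[
I_b(T)=\norm{(T+bR^{-2})^{-a}v}^2\ ,\qquad I=\int x^{-s}\dd\mu\ .
\]
By monotone convergence, $I_b(W)\to I$. We shall prove that $I_b(A)\to I$.

\emph{Removal of the long couplings.} Let $l=R/\log^2R$ and $\delta=Ll^{-q}$. Let $W''$ be the part of $W$ with $\rho_{mn}>l$. By (W3$_q$) and the Schur test, $\norm{W''}\le\delta$. The operators
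\[
W'=W-W''+\delta\ ,\qquad A'=A-P_\Lambda W''P_\Lambda+\delta
\]
are non-negative, and they differ from $W$ and $A$ by at most $2\delta$ in norm. They agree on $e_{m'}$ for $m'\in B_{R-l}$, because $(W-W'')e_{m'}$ is supported in $B_R$.

Let $S,T\ge0$ be self-adjoint with $\norm{S-T}\le2\delta$, and let $h=bR^{-2}$. Cauchy's formula gives
\[
(x+h)^{-a}=\frac1{2\pi}\int_{\mathbb R}\frac{\bar\zeta^{-a}}{x+\zeta}\dd\tau\ ,\qquad\zeta=\frac h2-i\tau\ ,\quad x\ge0\ .
\]
Since $\abs{x+\zeta}\ge\abs\zeta$ and $\abs{x+\zeta}\ge(x+h)/2$, the resolvent identity yields
\[
\norm{(S+\zeta)^{-1}v-(T+\zeta)^{-1}v}\le4\delta\abs\zeta^{-1}\norm{(T+h)^{-1}v}\ .
\]
If $a\le1$, then $\norm{(T+h)^{-1}v}\le h^{a-1}\norm{(T+h)^{-a}v}$. If $a\ge1$, then $\norm{(T+h)^{-1}v}\le\norm v+\norm{(T+h)^{-a}v}$. Integrating over $\tau$, we obtain
\begin{equation}
\label{eq:pert}
\abs{I_b(S)^{1/2}-I_b(T)^{1/2}}\le C\delta h^{-\max(a,1)}\left(\norm v+I_b(T)^{1/2}\right)\ .
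\end{equation}
The factor $\delta h^{-\max(a,1)}$ is $O(R^{\max(s,2)-q}\log^{2q}R)$, which tends to zero. Taking $T=W$ and $S=W'$ shows that $I_b(W')\to I$.

\emph{Comparison of $W'$ and $A'$.} The matrix $l^2W'$ satisfies (W1)--(W3) for the function $\varphi/l$, with the same $L$. Apply~\eqref{eq:c} to $l^2W'$ and $l^2A'$, with the radius $R/(2l)=\frac12\log^2R$, with $t=l^2bR^{-2}$ and with $k\ge s+1$. If $\mu'$ is the spectral measure of $W'$ for $v$, the result is
\[
\abs{I_b(A')-I_b(W')}\le CR^{2s}\int(1+R^2x/4)^{-k}\dd\mu'+CR^{2s}e^{-c\log^2R}\ .
\]
The last term tends to zero. For $\xi\ge0$ we have
\begin{equation}
\label{eq:elem}
(1+\xi)^{-s}-(2+\xi)^{-s}\ge s(2+\xi)^{-s-1}\ge c(1+\xi/4)^{-k}\ .
\end{equation}
So the first term is at most $C(I_1(W')-I_2(W'))$, which also tends to zero. Thus $I_b(A')\to I$. Taking $T=A'$ and $S=A$ in~\eqref{eq:pert} gives $I_b(A)\to I$.

Finally, for $\xi\ge\eta$ we have $0\le\xi^{-s}-(1+\xi)^{-s}\le s\xi^{-s-1}\le C_\eta(2+\xi)^{-s-1}$. Put $\xi=R^2x$ and use the first inequality in~\eqref{eq:elem}. This gives
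\[
0\le\int x^{-s}\dd\nu-I_1(A)\le C_\eta\bigl(I_1(A)-I_2(A)\bigr)\to0\ ,
\]
and the proof is complete. \hfill$\square$

\section{Accuracy and applicability of the approximation}

The next theorem shows, in turn, that we cannot improve the rate~\eqref{eq:rate}, lower the threshold $R^{-2}$, weaken~\eqref{eq:growth}, dispense with a condition on the small eigenvalues, or enlarge the range of exponents in Theorem~\ref{thm:long}. Part~(c) is a form of Stieltjes' classical indeterminacy phenomenon~\cite{Ak}. For special weights, rates like those in part~(a) appear in~\cite{LR,Ra}. By the \emph{plain truncation} $W_N$ we mean $(W_{mn})_{0\le m,n\le N}$.

\begin{theorem}
\label{thm:sharp}
Let $X=\{0,1,\dots\}$ and $\varphi(m)=m$, and let $R$ and $N$ denote large integers.
\begin{itemize}
\item[(a)] For every $D>0$ there is a bounded tridiagonal $W\ge0$ with $\mu_0([0,t])=O(t^{D/2})$ and the following property. If $\alpha>0$ is not an integer, or if $-D/2<\alpha<0$, there are $R$-sections with
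\[
\abs{(A_R^\alpha)_{00}-W^\alpha_{00}}\ge cR^{-2\alpha-D}\ .
\]
For $\alpha<0$ they satisfy $A_R\ge\eta R^{-2}$ with a fixed $\eta>0$.
\item[(b)] Let $\alpha<0$ and $0<\varepsilon_R=o(R^{-2})$. There are a bounded tridiagonal $W\ge0$ with $\int x^\alpha\dd\mu_0<\infty$, and $R$-sections $A_R\ge\varepsilon_R$, such that $\limsup_R(A_R^\alpha)_{00}=\infty$.
\item[(c)] Let $1\le a_0\le a_1\le\cdots$ and $\sum_ja_j^{-1/2}<\infty$. There are a tridiagonal $W$ satisfying (W1), with $\abs{W_{j,j+1}}=a_j$, and matrices $A_N\ge0$ differing from $W_N$ only in the last diagonal element, such that $\liminf_N\abs{(A_N^\alpha-W_N^\alpha)_{00}}>0$ for every non-integer $\alpha>0$.
\item[(d)] There is a bounded, injective band matrix $W\ge0$, with $\mu_0$ supported in $[1,5]$, such that $(W_N^\alpha)_{00}\to\infty$ for every $\alpha<-1$.
\item[(e)] For every $q>2$ there is a matrix $\frac12\le W\le\frac32$ satisfying (W2) and (W3$_q$) with the following property. If $\alpha\le-q$ or $\alpha>2$, there is a sequence of $R$-sections $A_R\ge R^{-2}$, $R\to\infty$, for which $(A_R^\alpha)_{00}$ does not tend to $W^\alpha_{00}$.
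\end{itemize}
\end{theorem}

\noindent\emph{Proof.} The first three examples are chains with masses $g_j>0$, where $g_0=1$, and couplings $\kappa_j>0$. On the weighted space $\ell^2(g)$ put
\[
(\mathcal Lf)_j=g_j^{-1}\bigl[\kappa_j(f_j-f_{j+1})+\kappa_{j-1}(f_j-f_{j-1})\bigr]\ ,\qquad\kappa_{-1}=0\ .
\]
In the normalized basis this is a non-negative tridiagonal matrix $W$, with $W_{j,j+1}=-\kappa_j/\sqrt{g_jg_{j+1}}$. For $\tau\ge0$, let $A(\tau)$ be the matrix on $\{0,\dots,N\}$ with the form
\[
\sum_{j<N}\kappa_j\abs{f_j-f_{j+1}}^2+\tau\abs{f_N}^2\ .
\]
It is an $(N-1)$-section, and $A(\kappa_N)=W_N$. Put $V_N=\sum_{j\le N}g_j$ and $T_N=\sum_{j\le N}V_j/\kappa_j$. Summation gives
\begin{equation}
\label{eq:flux}
\kappa_j(f_j-f_{j+1})=\sum_{i\le j}g_i(\mathcal Lf)_i\ ,
\end{equation}
and hence
\begin{equation}
\label{eq:osc}
\max_{i,j\le N+1}\abs{f_i-f_j}\le T_N\max_{j\le N}\abs{(\mathcal Lf)_j}\ .
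\end{equation}
We need three facts about these chains.

\emph{Fact 1. If $W$ is bounded, then $\mu_0([0,1/(2T_N)])\le4/V_N$.} Let $K$ be the maximum of $\max_{j\le N}\abs{f_j}$ over the unit ball of the spectral subspace of this interval. For $f$ in that ball, $2T_N\mathcal Lf$ lies in it too, so the right side of~\eqref{eq:osc} is at most $K/2$. A maximizer therefore has $\abs{f_j}\ge K/2$ for all $j\le N$, whence $K^2V_N\le4$. The measure in question is the maximum of $\abs{f_0}^2$ over the same ball, so it is at most $K^2$.

\emph{Fact 2. For $0<\varepsilon\le1/T_N$, some $A(\tau)$ has lowest eigenvalue $\varepsilon$, and its spectral measure for $e_0$ satisfies $\nu(\{\varepsilon\})\ge1/V_N$.} Applying~\eqref{eq:osc} to an eigenvector of $W_N$, extended by zero, shows that $W_N\ge1/T_N$. The lowest eigenvalue of $A(0)$ is zero, so a suitable $\tau$ exists by continuity. The corresponding eigenvector $f$ is positive by the Perron--Frobenius theorem, and decreasing by~\eqref{eq:flux}. Thus $\nu(\{\varepsilon\})=f_0^2/\sum_jg_jf_j^2\ge1/V_N$.

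\emph{Fact 3. For non-integer $\alpha$ with $0<\alpha<N$,}
\begin{equation}
\label{eq:spread}
\abs{(A(0)^\alpha-W_N^\alpha)_{00}}\ge\frac{\abs{\sin\pi\alpha}}{4\pi\alpha}\,\frac{(2T_N)^{-\alpha}}{V_N}\ .
\end{equation}
For $t>0$, let $u$ solve $(\mathcal L+t)u=0$ with $u_0=1$. By~\eqref{eq:flux}, $u$ is increasing. By~\eqref{eq:osc}, $u_{N+1}\le2$ if $t\le1/(2T_N)$. The vector $(A(\tau)+t)(u_0,\dots,u_N)$ vanishes except at $N$, where it equals $g_N^{-1}[\tau u_N+\kappa_N(u_{N+1}-u_N)]$. Pairing it with $f^\tau=(A(\tau)+t)^{-1}e_0$ gives
\[
f^\tau_N=[\tau u_N+\kappa_N(u_{N+1}-u_N)]^{-1}\ .
\]
The resolvent identity and~\eqref{eq:flux} now yield
\[
F(t):=\bigl((A(0)+t)^{-1}-(W_N+t)^{-1}\bigr)_{00}=\kappa_Nf^0_Nf^{\kappa_N}_N=\frac1{t\,u_{N+1}\sum_{j\le N}g_ju_j}\ .
\]
So $F>0$ everywhere, and $F(t)\ge1/(4tV_N)$ for $t\le1/(2T_N)$. The spectral measures of the two matrices have equal moments up to order $2N$. Formula~\eqref{eq:rep} therefore applies to them and gives~\eqref{eq:spread}.

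\medskip
For parts (a) and (b) we take $N=R+1$ and
\[
g_j=\kappa_j=\frac{G(j+1)}{(j+1)G(1)}\ ,
\]
where $G>0$ satisfies $(x'/x)^{p_1}\le G(x')/G(x)\le(x'/x)^{p_2}$ for $x\le x'$, with some $p_1,p_2>0$. Then $W$ is bounded, $V_N\asymp G(N)$ and $T_N\asymp N^2$.

(a) Take $G(x)=x^D$. Fact~1 gives the bound on $\mu_0$. For $\alpha>0$, Fact~3 shows that one of the sections $A(0)$ and $W_N$ has the required error. For $\alpha<0$, use Fact~2 with $\varepsilon=\eta R^{-2}$, where $\eta<1$ is small. By~\eqref{eq:cut} and~\eqref{eq:rate},
\[
(A^\alpha)_{00}-W^\alpha_{00}\ge\Phi_R(A)_{00}-W^\alpha_{00}+\varepsilon^\alpha/V_N\ge(c\eta^\alpha-C)R^{-2\alpha-D}\ .
\]
Here $c$ and $C$ do not depend on $\eta$, so a small fixed $\eta$ proves the claim.

(b) Put $s=-\alpha$. Choose integers $R_i\to\infty$ with $(R_i^2\varepsilon_{R_i})^{-s}\ge i^3$, and let
\[
H(x)=\sum_{i\ge1}i^{-2}\min(x/R_i,R_i/x)^s\ ,\qquad G(x)=x^{2s}/H(x)\ .
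\]
This $G$ is admissible, with $p_1=s$ and $p_2=3s$. By Fact~1, $\mu_0(\{0\})=0$ and
\[
\int x^{-s}\dd\mu_0\le C+C\sum_{j\ge0}\frac{4^{js}}{G(2^j)}=C+C\sum_{j\ge0}H(2^j)<\infty\ .
\]
For large $R$, Fact~2 applies with $\varepsilon=\varepsilon_R$. It gives $(A_R^{-s})_{00}\ge c(R^2\varepsilon_R)^{-s}H(R)$, which is at least $ci$ at $R=R_i$.

(c) Take $g_{j+1}=a_j^{-1/2}$ and $\kappa_j=a_j\sqrt{g_jg_{j+1}}$. The masses are non-increasing, so $\kappa_j\ge a_j^{1/2}$. Hence $V_N$ and $T_N$ are bounded, and Fact~3 proves the claim with $A_N=A(0)$.

(d) Take an orthonormal basis $\xi_0,\xi_1,\dots,\zeta_1,\zeta_2,\dots$ of a Hilbert space, and put $\theta_j=2^{-j^2}$ and $\gamma_j=(1-\theta_j^2)^{1/2}$. On the span of the $\xi_j$, let $W$ be the tridiagonal matrix $J$ with diagonal elements $3$ and off-diagonal elements $-1$, so that $1\le J\le5$. Let $W\zeta_j=\theta_j^4\zeta_j$. Put
\[
p_j=\theta_j\xi_j+\gamma_j\zeta_j\ ,\qquad p_j'=\gamma_j\xi_j-\theta_j\zeta_j\ ,
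\]
and take as the canonical basis the sequence
\[
\xi_0,\ p_1,\ p_2,\ p_1',\ p_3,\ p_2',\ p_4,\ p_3',\ \dots
\]
In this basis $W$ is a bounded, injective, non-negative band matrix, and $\mu_0$ is supported in $[1,5]$.

For $N\ge1$, the first $N+1$ basis vectors span the same space as $\xi_0,\dots,\xi_j$, $\zeta_1,\dots,\zeta_j$, $p_{j+1},\dots,p_{j+r}$, where $r\in\{1,2\}$ and $j\to\infty$ with $N$. The eigenvectors $\zeta_1,\dots,\zeta_j$ split off. Write the vectors of the remaining subspace as $\sum_{i\le j}u_i\xi_i+\sum_{i>j}\theta_i^{-1}u_ip_i$. The quadratic form of $W_N+t$ is then
\[
\mathcal Q_t(u)=\langle u,J_{j+r}u\rangle+t\sum_{i\le j}\abs{u_i}^2+\sum_{i>j}\bigl(\gamma_i^2\theta_i^2+t\theta_i^{-2}\bigr)\abs{u_i}^2\ ,
\]
where $J_j$ is the plain truncation of $J$. Moreover, $((W_N+t)^{-1})_{00}=\max_u(2\re u_0-\mathcal Q_t(u))$.

Put $\theta=\theta_{j+1}$ and $\Gamma_j=(J_j^{-1})_{00}$. The recurrence for the determinants gives
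\[
\Gamma_{j+1}-\Gamma_j=(\det J_j\det J_{j+1})^{-1}\ge3^{-2j-3}\ .
\]
Since $\mathcal Q_0$ is at most the form of $J_{j+r}+\theta^2$, and $J_{j+r}\ge1$, we have $(W_N^{-1})_{00}\ge\Gamma_{j+1}-\theta^2$. On the other hand, $2\abs{u_ju_{j+1}}\le\theta\abs{u_j}^2+\theta^{-1}\abs{u_{j+1}}^2$ shows that $\mathcal Q_\theta(u)$ is at least the form of $J_j$ at $(u_0,\dots,u_j)$. Hence $((W_N+\theta)^{-1})_{00}\le\Gamma_j$. Let $\nu$ be the spectral measure of $W_N$ for $e_0$. For $1<s\le2$ we conclude that
\[
3^{-2j-3}-\theta^2\le\int\frac\theta{x(x+\theta)}\dd\nu\le\theta^{s-1}(W_N^{-s})_{00}\ .
\]
As $\theta=2^{-(j+1)^2}$, it follows that $(W_N^{-s})_{00}\to\infty$. Jensen's inequality extends this to $s>2$.

(e) Let $W_{nn}=1$ for all $n$, and let $W_{0n}=W_{n0}=b_n=\frac12n^{-q}$ for $n=2,4,8,\dots$. All other elements vanish. Then $\frac12\le W\le\frac32$, and (W2) and (W3$_q$) hold.

Let $N$ be a power of two and $R=N-1$. For $\lambda=R^{-2}$ or $\lambda=e^N$, obtain $A$ from $W_N$ by changing the last diagonal element to
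\[
A_{NN}=\lambda+b_N^2\bigl((W_{N-1}-\lambda)^{-1}\bigr)_{00}\ .
\]
Then $\lambda$ is an eigenvalue of $A$, with the eigenvector $(-b_N(W_{N-1}-\lambda)^{-1}e_0,\,1)$. The squared norm of this vector is at most $2$, so the spectral measure of $A$ for $e_0$ satisfies
\[
\nu(\{\lambda\})\ge\frac{b_N^2}{2(\lambda+2)^2}\ .
\]

If $\lambda=R^{-2}$, the Schur complement of $W_{N-1}-\lambda>0$ in $A-\lambda$ vanishes, so $A\ge R^{-2}$. For $\alpha\le-q$, the atom at $\lambda$ contributes at least a fixed $c>0$ to $(A^\alpha)_{00}$. Since $\nu\to\mu_0$ weakly, the contribution of $[1/4,2]$ alone tends to $W^\alpha_{00}$. Thus $\liminf(A^\alpha)_{00}\ge W^\alpha_{00}+c$.

If $\lambda=e^N$, then $A\ge W_N\ge\frac12$. For $\alpha>2$ we have $(A^\alpha)_{00}\ge\lambda^\alpha\nu(\{\lambda\})\to\infty$. \hfill$\square$

\section{Summary and generalization}

Under (W1)--(W3), finite sections with arbitrary non-negative boundary conditions approximate the elements of every real power of $W$. For negative exponents, the corresponding diagonal elements must be finite, and the eigenvalues of the section below the scale $R^{-2}$ must be absent or discarded. The error is governed by the spectral measure of $W$ near that scale. For long-range matrices with tails of order $q>2$, the range of exponents valid for all such boundary conditions is exactly $-q<\alpha\le2$.

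The sharpness statements concern classes of matrices, and a particular matrix may behave better. When $W$ and its sections have a common gap, Theorem~\ref{thm:main} gives convergence faster than every power of $R$; we do not improve the exponential bounds known in that case. We have not treated tails of order $q\le2$, and we give no rate in Theorem~\ref{thm:long}.

The proof of Theorem~\ref{thm:main} does not use the finiteness of $\Lambda$. Its estimates hold for every self-adjoint $A\ge0$ on $\ell^2$ with $Ae_m=We_m$ for $m\in B_R$. They therefore also bound the effect on $W^\alpha_{mn}$ of any change of the lattice outside $B_{R+1}$ that preserves non-negativity, with the same treatment of the low spectrum when $\alpha<0$.

\end{document}
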